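# A SHORT PROOF OF THE ASYMPTOTIC EFFICIENCY OF WELSH'S ADAPTIVE L-ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Welsh (1991) showed that a one-step L-estimator of the slope in a linear model with independent and identically distributed errors adapts to the error distribution. His theorem assumes a root-$n$ consistent initial estimator and a centred design with points of size $O(n^{1/4})$ and a nonsingular limiting second moment matrix. We give a short, self-contained proof of the whole theorem, including the case of infinite Fisher information and the consistency of the variance estimator. The one-step correction is written exactly in terms of an inner product in $L^2(\mathbf R)$, so that a variance calculation and the Cauchy–Schwarz inequality replace the analysis of empirical and quantile processes. The proof also shows that the two bandwidths in the score estimator may tend to zero at any algebraic rate, or faster.

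*Key words and phrases:* Adaptive estimation, Cauchy smoothing, Fisher information, L-estimator, linear model.

## 1. Introduction

Stein (1956) asked when a parameter can be estimated as accurately, in large samples, without knowledge of the error distribution as with it. For the centre of a symmetric distribution, Stone (1975) obtained an adaptive estimator under no regularity conditions by smoothing the data with a vanishing amount of noise. Adaptive estimators of a regression slope were given by Bickel (1982), Koul and Susarla (1983) and Portnoy and Koenker (1989), among others. General constructions which avoid sample splitting appear in Schick (1987) and Forrester, Hooper, Peng and Schick (2003). Welsh (1991) combined Stone's smoothing with ideas of Sacks (1975) to obtain a nonrandomised adaptive L-estimator, and that estimator is our subject.

The only earlier proof of Welsh's theorem that we know of is the original one, which consists of twelve lemmas. It uses a modulus of continuity obtained from Bernstein's inequality and a covering argument, a uniform rate for a quantile process, a bound on the variation of the error in the estimated score, and the weak convergence of a weighted empirical process. It is completed by appeals to Stone (1975) and Koul and Susarla (1983). The proof below has four short lemmas and needs none of these results.

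The model is
$$Y_j=\tau+x_j^\top\theta_0+e_j,\qquad 1\le j\le n .$$
The design points $x_j\in\mathbf R^p$ are nonrandom, may depend on $n$, and satisfy $\sum_j x_j=0$. The errors are independent with a common distribution function $F$. If $F$ has an absolutely continuous density $f$, put $\psi=f'/f$ on $\{f>0\}$ and $\psi=0$ elsewhere, and let $\eta=\psi\circ F^{-1}$. The Fisher information is then
$$I=\int\psi^2\,dF=\int_0^1\eta(u)^2\,du .$$
As usual, $I=\infty$ for every other $F$, and $1/\infty=0$. A density cannot be constant, so $I>0$. The estimator does not use $\tau$ and $I$ is unchanged by translation, so we absorb $\tau$ into the errors and take $\tau=0$.

### 1.1. The estimator

Fix $a,c>0$ and $0<b\le1$, and put $A=(\log n)^a$ and $\gamma=(\log n)^{-c}$. Let $r_j=Y_j-x_j^\top\theta_n$ be the residuals from an initial estimator $\theta_n$. With $G$ the standard Cauchy distribution function, define
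$$\widehat G_n(y)=\frac1n\sum_{j=1}^nG\{(y-r_j)/\gamma\},\qquad \widehat Q_n=\widehat G_n^{-1},\qquad q_i=\widehat Q_n(i/n),$$
$$\widehat\alpha=\widehat G_n(-A)+n^{-b},\qquad \widehat\beta=\widehat G_n(A)-n^{-b}.$$

Let $k_1$ and $k_2$ be integrable functions which vanish outside $[-1,1]$ and satisfy
$$\int x^sk_\ell(x)\,dx=0\quad(s=0,\dots,\ell-1),\qquad \int x^\ell k_\ell(x)\,dx=(-1)^\ell\,\ell!\,.\tag{1.1}$$
One such pair is $-3x/2$ and $15(3x^2-1)/4$ on $[-1,1]$. Given bandwidths $\delta_1,\delta_2>0$, the score $\eta$ is estimated by
$$\widehat\eta_n(u)=-\frac{D_2(u)}{D_1(u)^2},\qquad D_\ell(u)=\delta_\ell^{-1-\ell}\int_0^1\widehat Q_n(w)\,k_\ell\{(u-w)/\delta_\ell\}\,dw.\tag{1.2}$$

Write $\Gamma_n=n^{-1}\sum_jx_jx_j^\top$. Throughout, the index $i$ runs over $[n\widehat\alpha]<i\le[n\widehat\beta]$, where $[\,\cdot\,]$ is the integer part. With $\widehat I_n=n^{-1}\sum_i\widehat\eta_n(i/n)^2$, Welsh's estimator is
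$$\lambda_n=\theta_n-\widehat I_n^{-1}(n\Gamma_n)^{-1}\sum_i\widehat\eta_n(i/n)\sum_{j=1}^nx_j\Big\{G\Big(\frac{q_i-r_j}{\gamma}\Big)-G\Big(\frac{q_{i-1}-r_j}{\gamma}\Big)\Big\}.\tag{1.3}$$
The proof will show that these expressions are well defined with probability tending to one. They may be given arbitrary values otherwise.

**Theorem.** *Suppose that $n^{1/2}(\theta_n-\theta_0)=O_p(1)$, that the kernels satisfy* (1.1), *and that*

i) $\Gamma_n\to\Gamma$, *where $\Gamma$ is nonsingular;*

ii) $\max_{j\le n}|x_j|=O(n^v)$ *for some $v<1/2$;*

iii) $\delta_1+\delta_2=O(n^{-\varepsilon})$ *for some $\varepsilon>0$.*

*Then, for every $F$,*
$$n^{1/2}(\lambda_n-\theta_0)\xrightarrow{\mathcal D}N(0,I^{-1}\Gamma^{-1})\qquad\text{and}\qquad \widehat I_n^{-1}\Gamma_n^{-1}\xrightarrow{P}I^{-1}\Gamma^{-1}.$$

This contains the Theorem of Welsh (1991). He states it for $a=b=v=1/4$ and $c=1/2$, proves it for $a+c<1$ and $b<1/2$, and remarks that any $v<1/2$ would do. His proof takes kernels with bounded derivatives and bandwidths $\delta_\ell\sim n^{-\varepsilon_\ell}$ with $0<\varepsilon_\ell<1/(4+2\ell)$. We need neither the smoothness of the kernels nor the upper bounds on $\varepsilon_\ell$.

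### 1.2. An integral form of the estimator

Let $g(y)=\gamma/\{\pi(\gamma^2+y^2)\}$ be the Cauchy density with scale $\gamma$, and put
$$\widehat f_n(y)=\widehat G_n'(y)=\frac1n\sum_jg(y-r_j),\qquad W(y)=n^{-1/2}\sum_jx_j\,g(y-r_j).$$
Let $\widehat\psi_n$ be the step function which equals $\widehat\eta_n(i/n)$ on the cell $(q_{i-1},q_i]$ and vanishes outside the union $S$ of these cells.

The expression in braces in (1.3) is the integral of $g(y-r_j)$ over the $i$th cell, and the integral of $\widehat f_n$ over each cell is $1/n$. Hence, with $t=n^{1/2}(\theta_n-\theta_0)$, we have the exact identities
$$n^{1/2}(\lambda_n-\theta_0)=t-\widehat I_n^{-1}\Gamma_n^{-1}\int\widehat\psi_nW,\qquad \widehat I_n=\int\widehat\psi_n^2\,\widehat f_n.\tag{1.4}$$
Integrals with no measure indicated are Lebesgue integrals over $\mathbf R$.

In this form $\lambda_n$ resembles the smoothed M-estimators of Stone (1975) and Koul and Susarla (1983). Welsh (1991, Section 1.2) notes the kinship, but analyses his estimator on the quantile scale by summation by parts. We work with (1.4) directly.

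### 1.3. The main steps in the proof

The population counterparts of $\widehat f_n$, $\widehat\psi_n$ and $\widehat I_n$ are
$$f_n(y)=Eg(y-e_1),\qquad \psi_n=\frac{f_n'}{f_n}\,\mathbf 1_J,\qquad I_n=\int\psi_n^2f_n=\int\psi_nf_n',$$
where $J=[-A,A]$. Let $Z(y)=n^{-1/2}\sum_jx_jg(y-e_j)$.

In Section 2 we show that $W$ is close in $L^2(\mathbf R)$ to $Z+\Gamma_nt\,f_n'$, and that $I_n\to I$. In Section 3 we show that $\widehat\psi_n$ is close to $\psi_n$ in the same norm. Here the useful observation is that $\widehat Q_n$ is already smooth, so $D_1$ and $D_2$ are just numerical derivatives of it, with errors that can be bounded deterministically. In Section 4 we substitute both approximations into (1.4), and $t$ cancels. The substitution uses only the Cauchy–Schwarz inequality, so the dependence among $\widehat\psi_n$, $W$ and $\theta_n$ plays no role.

From Welsh we keep the principle that algebraic rates dominate logarithmic ones. The letter $L$ denotes a nonrandom bound of the form $K(\log n)^K$, where the constant $K$ may change from place to place. A sequence is *negligible* if it is $O_p(n^{-\kappa})$ for some $\kappa>0$. A negligible sequence multiplied by an $O_p(L)$ sequence is again negligible. By (ii) and (iii), both
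$$\mu=n^{-1/2}\max_j|x_j|\qquad\text{and}\qquad\rho=\delta_1+\delta_2+n^{-1}$$
are negligible. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|h\|=(\int|h|^2)^{1/2}$. The conditions of the Theorem are in force from now on, and $n$ is taken to be large.

## 2. Properties of the Smoothed Densities

By scaling, the supremum norms and $L^2$ norms of $g$, $g'$ and $g''$ are at most $L$. The same bounds hold for $f_n$, $\widehat f_n$ and their first two derivatives, because these densities are mixtures of translates of $g$. Moreover $|g'(y)|/g(y)=2|y|/(\gamma^2+y^2)\le1/\gamma$, so $|f_n'|\le f_n/\gamma$. Therefore
$$|\psi_n|\le\gamma^{-1}\mathbf 1_J,\qquad \|\psi_n\|+\|\psi_n^2\|\le L.\tag{2.1}$$

**Lemma 2.1.** *We have $\|Z\|=O_p(L)$, and*
$$\|\widehat f_n-f_n\|,\qquad\|\widehat f_n'-f_n'\|,\qquad\|W-Z-\Gamma_nt\,f_n'\|$$
*are negligible.*

**Proof.** Let $h$ be $g$ or $g'$, so that $\bar h(y)=Eh(y-e_1)$ is $f_n(y)$ or $f_n'(y)$. For nonrandom scalars, vectors or matrices $w_j$, independence and Fubini's theorem give
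$$E\Big\|\sum_jw_j\{h(\cdot-e_j)-\bar h\}\Big\|^2=\sum_j|w_j|^2\int\operatorname{Var}h(y-e_1)\,dy\le\|h\|^2\sum_j|w_j|^2.\tag{2.2}$$
Since $\sum_jx_j=0$, the choice $h=g$, $w_j=n^{-1/2}x_j$ yields $E\|Z\|^2\le\|g\|^2\operatorname{tr}\Gamma_n\le L$.

Next, $r_j=e_j-d_j$, where $d_j=n^{-1/2}x_j^\top t$ satisfies $|d_j|\le\mu|t|$ and $\sum_jd_j^2\le|t|^2\operatorname{tr}\Gamma_n$. The norm $\|\cdot\|$ is translation invariant, so Taylor's formula with integral remainder gives
$$\|h(\cdot-r_j)-h(\cdot-e_j)\|\le|d_j|\,\|h'\|,\tag{2.3}$$
$$\|g(\cdot-r_j)-g(\cdot-e_j)-d_jg'(\cdot-e_j)\|\le d_j^2\,\|g''\|.\tag{2.4}$$
By (2.3), and (2.2) with $w_j=1/n$, both $\|\widehat f_n-f_n\|$ and $\|\widehat f_n'-f_n'\|$ are $O_p\{L(\mu+n^{-1/2})\}$.

By (2.4),
$$W-Z-\Gamma_nt\,f_n'=\Big(\frac1n\sum_jx_jx_j^\top\{g'(\cdot-e_j)-f_n'\}\Big)t+R,\qquad\|R\|\le L\mu|t|^2.$$
The matrix multiplying $t$ does not involve $\theta_n$. Its $L^2$ norm is $O_p(L\mu)$ by (2.2), because $\sum_j|n^{-1}x_jx_j^\top|^2\le\mu^2\operatorname{tr}\Gamma_n$. Since $t=O_p(1)$, the last assertion follows. ∎

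The leading term of the estimator will be
$$T_n=\int\psi_nZ=n^{-1/2}\sum_jx_js_n(e_j),\qquad\text{where}\quad s_n(z)=\int\psi_n(y)g(y-z)\,dy.\tag{2.5}$$
The next lemma identifies the limits of $I_n$ and $s_n$. Its ingredients are classical. Convergence of the information under smoothing goes back to Port and Stone (1974) and Stone (1975). The upper bound for $I_n$ is a form of the projection argument for the score of a convolution (see Blachman (1965)), and the lower bound follows the proof of Theorem 4.2 of Huber (1981).

**Lemma 2.2.** *We have $Es_n(e_1)^2\le I_n$ and $I_n\to I$. If $I<\infty$, then $E\psi(e_1)=0$ and $E\{s_n(e_1)-\psi(e_1)\}^2\to0$.*

**Proof.** Jensen's inequality gives $s_n(z)^2\le\int\psi_n(y)^2g(y-z)\,dy$. Integrating with respect to $F$ proves the first claim.

Suppose that $I<\infty$. Since $f'=0$ almost everywhere on $\{f=0\}$, we have $f'=\psi f$ almost everywhere. Thus $f'$ is integrable, $E\psi(e_1)=\int f'=0$, and $f_n'=g*f'$. By Fubini's theorem,
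$$Es_n(e_1)\psi(e_1)=\int s_nf'=\int\psi_nf_n'=I_n.$$
Hence
$$0\le E\{s_n(e_1)-\psi(e_1)\}^2\le I_n-2I_n+I=I-I_n.$$

It remains to prove, for arbitrary $F$, that $I\le M$, where $M=\liminf I_n$. We may assume that $M<\infty$. Let $\phi$ be smooth with compact support. Once $J$ contains this support,
$$\Big(\int\phi'f_n\Big)^2=\Big(\int\phi\,\psi_nf_n\Big)^2\le I_n\int\phi^2f_n.$$
As $\gamma\to0$, the distribution with density $f_n$ converges weakly to $F$, so $(\int\phi'\,dF)^2\le M\int\phi^2\,dF$. By the Riesz representation theorem in $L^2(F)$, there is a function $\chi$ with $\int\chi^2\,dF\le M$ such that
$$-\int\phi'\,dF=\int\phi\chi\,dF\qquad\text{for all such }\phi.$$
That is, the distributional derivative of the measure $dF$ is the finite signed measure $\chi\,dF$. It follows that $F$ has a density $f$. This density has the integrable weak derivative $\chi f$, so it may be taken to be absolutely continuous with $f'=\chi f$. Therefore $I=\int\chi^2\,dF\le M$. ∎

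## 3. Properties of the Estimated Score

**Lemma 3.1.** *The function $\widehat\psi_n$ is well defined with probability tending to one, and $\|\widehat\psi_n-\psi_n\|$ is negligible.*

**Proof.** We have $\max_j|r_j-e_j|\le\mu|t|=o_p(1)$, and the proportion of errors with $|e_j|>A-1$ has expectation tending to zero. So, with probability tending to one, at least half of the residuals lie in $J$. We work on this event, where
$$\widehat f_n\ge m:=\tfrac12\,g(2A+1)\quad\text{on }J^+=[-A-1,A+1],\qquad 1/m\le L.\tag{3.1}$$

We first locate $S$. Since $1/n\le n^{-b}$,
$$0\le[n\widehat\alpha]/n-\widehat G_n(-A)\le n^{-b},\qquad 0\le\widehat G_n(A)-[n\widehat\beta]/n\le2n^{-b},$$
whereas $\widehat G_n(A)-\widehat G_n(-A)\ge2Am>3n^{-b}$. Thus $S$ is a nonempty subinterval of $J$, and $\int_{J\setminus S}\widehat f_n\le3n^{-b}$. By (3.1), the set $J\setminus S$ has length at most $3n^{-b}/m$, so (2.1) gives
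$$\|\psi_n\mathbf 1_{J\setminus S}\|\le Ln^{-b/2}.\tag{3.2}$$

Next we compare $\widehat\psi_n$ with $\widehat f_n'/\widehat f_n$. The derivatives of $\widehat Q_n$ at $u=\widehat G_n(y)$ are
$$\widehat Q_n'=\frac1{\widehat f_n},\qquad\widehat Q_n''=-\frac{\widehat f_n'}{\widehat f_n^{\,3}},\qquad\widehat Q_n'''=\frac{3(\widehat f_n')^2-\widehat f_n\widehat f_n''}{\widehat f_n^{\,5}},\tag{3.3}$$
with the right sides evaluated at $y$. By (3.1), all three are bounded in absolute value by $L$ on the interval $\widehat G_n(J^+)\subset(0,1)$, and this interval contains every point within $m$ of $\widehat G_n(J)$. Also $\widehat Q_n'\ge\pi\gamma$, because $g\le1/(\pi\gamma)$.

Let $y$ lie in the $i$th cell and put $u=\widehat G_n(y)$, so that $u\in\widehat G_n(J)$ and $|u-i/n|\le1/n$. As $\rho<m$, the interval $[i/n-\delta_\ell,i/n+\delta_\ell]$ lies in $\widehat G_n(J^+)$, and
$$D_\ell(i/n)=\delta_\ell^{-\ell}\int_{-1}^1\widehat Q_n(i/n-\delta_\ell x)\,k_\ell(x)\,dx.$$
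Expand $\widehat Q_n$ about $i/n$ to order $\ell$. By (1.1), the Taylor polynomial contributes exactly the $\ell$th derivative of $\widehat Q_n$ at $i/n$, and the remainder contributes at most $L\delta_\ell$. Moving from $i/n$ to $u$ changes that derivative by at most $L/n$. Hence
$$|D_1(i/n)-\widehat Q_n'(u)|+|D_2(i/n)-\widehat Q_n''(u)|\le L\rho.$$
In particular $D_1(i/n)\ge\pi\gamma/2$, so $\widehat\eta_n(i/n)$ is well defined. The map $(z_1,z_2)\mapsto-z_2/z_1^2$ has a Lipschitz constant of the form $L$ on $\{z_1\ge\pi\gamma/2,\ |z_2|\le L\}$. By (3.3) it sends $(\widehat Q_n'(u),\widehat Q_n''(u))$ to $\widehat f_n'(y)/\widehat f_n(y)$. Therefore
$$|\widehat\psi_n-\widehat f_n'/\widehat f_n|\le L\rho\quad\text{on }S.\tag{3.4}$$

Finally, on $J$ we have
$$\frac{\widehat f_n'}{\widehat f_n}-\psi_n=\frac{(\widehat f_n'-f_n')-\psi_n(\widehat f_n-f_n)}{\widehat f_n}.$$
Combining this identity with (2.1), (3.1), (3.2) and (3.4), and recalling that $S$ has length at most $2A$, we obtain
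$$\|\widehat\psi_n-\psi_n\|\le L\big\{n^{-b/2}+\rho+\|\widehat f_n'-f_n'\|+\|\widehat f_n-f_n\|\big\}.$$
The right side is negligible by Lemma 2.1. ∎

## 4. Properties of $\lambda_n$

**Lemma 4.1.** *Both $\widehat I_n-I_n$ and $\int\widehat\psi_nW-T_n-I_n\Gamma_nt$ are negligible.*

**Proof.** Put $W_0=Z+\Gamma_nt\,f_n'$. Then $\|W_0\|=O_p(L)$ and $\int\psi_nW_0=T_n+I_n\Gamma_nt$. Also $\|\widehat\psi_n\|=O_p(L)$ by (2.1) and Lemma 3.1. By (1.4) and the Cauchy–Schwarz inequality,
$$|\widehat I_n-I_n|\le(\sup\widehat f_n)\,\|\widehat\psi_n+\psi_n\|\,\|\widehat\psi_n-\psi_n\|+\|\psi_n^2\|\,\|\widehat f_n-f_n\|,$$
$$\Big|\int\widehat\psi_nW-\int\psi_nW_0\Big|\le\|\widehat\psi_n\|\,\|W-W_0\|+\|W_0\|\,\|\widehat\psi_n-\psi_n\|.$$
In each product the last factor is negligible by Lemma 2.1 or Lemma 3.1, and the other factors are $O_p(L)$. ∎

**Proof of the Theorem.** By Lemmas 2.2 and 4.1, $\widehat I_n=I_n+o_p(1)$ and $I_n\to I\in(0,\infty]$. So $\widehat I_n>0$ with probability tending to one, and $\widehat I_n^{-1}\Gamma_n^{-1}\to I^{-1}\Gamma^{-1}$ in probability. Lemma 4.1 also gives $\int\widehat\psi_nW=T_n+\widehat I_n\Gamma_nt+o_p(1)$. When this is inserted into (1.4), the terms in $t$ cancel and
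$$n^{1/2}(\lambda_n-\theta_0)=-\widehat I_n^{-1}\Gamma_n^{-1}\{T_n+o_p(1)\}.\tag{4.1}$$
Because the design is centred, every $h\in L^2(F)$ satisfies
$$E\Big|n^{-1/2}\sum_jx_jh(e_j)\Big|^2=\operatorname{tr}\Gamma_n\cdot\operatorname{Var}h(e_1).\tag{4.2}$$

Suppose that $I=\infty$. Then (4.2) with $h=s_n$ and Lemma 2.2 give $T_n=O_p(I_n^{1/2})$. Hence (4.1) is $O_p(I_n^{-1/2})=o_p(1)$, which is the assertion in this case.

Suppose that $I<\infty$. Then (4.2) with $h=s_n-\psi$ and Lemma 2.2 give
$$T_n=n^{-1/2}\sum_jx_j\psi(e_j)+o_p(1).$$
The terms $n^{-1/2}x_j\psi(e_j)$ are independent with mean zero, and their covariance matrices add up to $I\Gamma_n\to I\Gamma$. For each $\zeta>0$, the Lindeberg sum is at most
$$\operatorname{tr}\Gamma_n\cdot E\big(\psi(e_1)^2\,\mathbf 1\{\mu|\psi(e_1)|>\zeta\}\big),$$
which tends to zero because $\mu\to0$. The Lindeberg–Feller theorem gives $T_n\xrightarrow{\mathcal D}N(0,I\Gamma)$, and (4.1) completes the proof. ∎

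**Remark.** Welsh observes that (1.2) may be replaced by any estimator which satisfies the conclusions of his Lemmas 3.5 and 3.6. For his range $b<1/2$, our proof covers this extension too, and needs only the first of the two conditions. Precisely, let $F_n$ be the distribution function of $f_n$ and let $\eta_n=(f_n'/f_n)\circ F_n^{-1}$. It suffices that $\sup_{F_n(J)}|\widehat\eta_n-\eta_n|$ be negligible.

Only Lemma 3.1 has to be checked again. Replacing each $r_j$ by $e_j$ changes $\widehat G_n$ by at most $Ln^{-1}\sum_j|d_j|=O_p(Ln^{-1/2})$. After this replacement, $\widehat G_n-F_n$ is the convolution of $g$ with the difference between the empirical distribution function of the errors and $F$. That difference is uniformly $O_p(n^{-1/2})$ by Kolmogorov's theorem. Thus $\sup|\widehat G_n-F_n|=O_p(Ln^{-1/2})=o_p(n^{-b})$, and with probability tending to one every $i/n$ lies in $F_n(J)$.

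As in (3.1), $f_n\ge m$ on $J$, so $|\eta_n'|\le L$ on $F_n(J)$. For $y$ in the $i$th cell we have $\psi_n(y)=\eta_n(F_n(y))$ and $|i/n-F_n(y)|\le n^{-1}+\sup|\widehat G_n-F_n|$. Hence $\sup_S|\widehat\psi_n-\psi_n|$ is negligible, and (3.2) gives the conclusion of Lemma 3.1.
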